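\documentclass[preprint,11pt,authoryear]{elsarticle}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\Hh}{{\mathsf H}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\col}{\operatorname{col}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\pf}{\noindent\emph{Proof.} }
\newcommand{\eop}{\hfill\rule{1.5mm}{1.5mm}\medskip}

\begin{document}
\begin{frontmatter}

\title{Minimax Observer Polynomials for Discrete-Time Output Feedback Learning Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Output feedback learning control replaces the unmeasured state by the state of a filter whose characteristic polynomial is fixed before the plant is known. This paper asks how that polynomial should be chosen when the plant is noisy. We consider linear readouts of the filter that are exact on noise-free data. The loss of a filter is the factor by which the output prediction error covariance of its best such readout exceeds that of the Kalman predictor. We minimize the worst loss over all stabilizable and observable plants of order $n$ with a stable Kalman predictor. For real plants and the usual degree $n$, the unique minimizer is the half-band Butterworth polynomial. Its worst loss is asymptotic to $\frac12(3.2099\ldots)^n$, against $\binom{2n}{n}$ for the deadbeat polynomial. For complex plants and every degree $q\ge n$, the unique minimizer is $z^q$, with worst loss $\binom{q+n}{n}/\binom{q}{n}$. For real plants, fixed $n$ and $q\to\infty$, the minimax loss is $1+(2\lfloor n/2\rfloor^2+o(1))/q$. In both cases a degree of order $n^2$ is necessary and sufficient for a bounded loss. The loss equals the cost ratio of minimum variance control for scalar, minimal, minimum phase plants of relative degree one. A worst loss close to one also bounds the cost ratio for positive definite quadratic weights.
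\end{abstract}

\end{frontmatter}

\section{Introduction}

Adaptive dynamic programming can solve the linear quadratic regulation (LQR) problem from inputs and outputs once the state is expressed through available signals. \citet{Lewis2011} used a window of past samples for this purpose. \citet{Rizvi2019,Rizvi2023} passed each input and output through a stable filter with a user-defined characteristic polynomial $\Lambda$, as in the adaptive observers of \citet{Kreisselmeier1977}. A fixed matrix then maps the filter state to the state of a Luenberger observer whose poles are the roots of $\Lambda$. The window is the deadbeat case, in which all these roots are zero.

\citet{Xie2025} added an autonomous system with the same polynomial, which reproduces the observer error. Their controller coincides with the state feedback from the first sample, so in noise-free operation $\Lambda$ has no effect on its cost. Later work has clarified the dimension of such parameterizations and the data that they need \citep{Li2026,Chen2026,Lin2026}, with the filter poles left as design parameters.

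Noise changes the situation. It renews the observer error at every step, and an autonomous system cannot reproduce this error. Its size depends on $\Lambda$. The ideal choice is the characteristic polynomial of the Kalman predictor, which a model-free design does not know. One polynomial must therefore serve all plants of a given order. We ask which one is best, and how much is lost by having to choose it in advance.

Three lines of work are close to this question. The first bounds the error of one given filter, the window. Most such bounds involve the stability margin of the Kalman predictor; see, for instance, \citet{Sattar2026}. Estimates of order $n^2/q$ for a window of length $q$, free of any margin, appear as inequalities for exponential sums. These are due to K\'os, Denisov and Erd\'elyi, following Hal\'asz \citep[see][]{Erdelyi2016}; compare the causal filters of \citet{Ostrovskii2024}. The second line shows that delay and Laguerre bases are optimal in the sense of $n$-widths \citep{Wahlberg1996}. It concerns balls of functions with a prescribed region of analyticity, rather than plants of fixed order with no margin. The third is minimax prediction \citep{Hosoya1978}, where the whole predictor is fixed before the spectrum is revealed. In our problem only the poles are fixed, and the readout is fitted to the plant afterwards. To our knowledge, the optimal poles for this problem have not been determined.

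The paper makes three contributions. Each concerns the worst ratio, over plants of order $n$, between the prediction error covariance of the best readout that is exact on noise-free data and that of the Kalman predictor.
\begin{itemize}
\item[1)] For real plants and $\deg\Lambda=n$, which is the design used by \citet{Xie2025}, the unique minimax choice is the half-band Butterworth polynomial. We also find the minimax choice when the Kalman poles are known to lie in a disc centered on the real axis. Without such knowledge, every polynomial of degree $n$ has a worst ratio exponential in $n$.
\item[2)] For complex plants and every degree $q\ge n$, the unique minimax choice is $z^q$. The key step is a mean value identity for orthogonal polynomials whose right-hand side does not depend on the filter.
\item[3)] For real plants, fixed $n$ and $q\to\infty$, the minimax ratio is $1+(2\lfloor n/2\rfloor^2+o(1))/q$. Moving a small fraction of the poles close to $\pm1$ thus asymptotically removes at least half of the excess of the window.
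\end{itemize}
For real plants and finite $q>n$ we obtain two-sided bounds, but not the exact minimizer.

Section~\ref{sec-pre} formulates the problem, and Section~\ref{sec-main} proves the three results. Section~\ref{sec-cost} relates the ratio to closed-loop stability and quadratic cost. Examples and conclusions follow in Sections~\ref{sec-ex} and~\ref{sec-con}.

\section{Preliminaries and Problem Formulation}\label{sec-pre}

\subsection{Notation}

The field $\F$ is $\R$ or $\C$, and $\Hh$ denotes the conjugate transpose. For vectors $|\cdot|$ is the Euclidean norm. For matrices $\|\cdot\|$ and $\|\cdot\|_F$ are the induced and Frobenius norms. For a function $f$ on the unit circle $\TT$, $\int f$ is its mean and $\|f\|^2=\int|f|^2$. A \emph{Schur polynomial} is a monic polynomial with all roots in the open unit disc. Applied to a sequence, $z$ is the forward shift. If $\Lambda$ is Schur and $\Pi$ is monic of the same degree, then Parseval's identity gives
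\begin{equation}\label{parseval}
\|\Pi/\Lambda\|^2=1+\|\Pi/\Lambda-1\|^2 .
\end{equation}
For $0\le n\le q$ put
\begin{equation}\label{gamma}
\gamma_{n,q}=\prod_{j=0}^{n-1}\frac{q+j+1}{q-j}=\binom{q+n}{n}\Big/\binom{q}{n}.
\end{equation}
Since $2(a-b)/(a+b)\le\log(a/b)\le(a-b)/b$ for $a\ge b>0$,
\begin{equation}\label{gammabounds}
\frac{n^2}{q+1/2}\le\log\gamma_{n,q}\le\frac{n^2}{q-n+1}.
\end{equation}

\subsection{Plant and Preliminaries}

We consider a plant $\Sigma$ over $\F$ in innovations form,
\begin{equation}\label{plant}
x(k+1)=Ax(k)+Bu(k)+Le(k),\qquad y(k)=Cx(k)+e(k).
\end{equation}
Here $x\in\F^n$, $u\in\F^m$ and $y\in\F^p$. The vectors $e(k)$ are independent, with zero mean and covariance $S>0$.

\begin{assumption}\label{ass}
$(A,B)$ is stabilizable, $(A,C)$ is observable, and the characteristic polynomial $\chi$ of $A_e=A-LC$ is Schur.
\end{assumption}

A plant with Gaussian process and sensor noise has this form when its filter Riccati equation has a stabilizing solution, with $x$ the Kalman estimate \citep{Anderson1979}. The roots of $\chi$ are the \emph{Kalman poles}, and $S$ is the least attainable covariance of the output prediction error.

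Let $\Lambda$ be a Schur polynomial over $\F$ of degree $q\ge n$. Let $(F,g)$ be a controllable single-input pair with $\det(zI-F)=\Lambda$. The filter is
\begin{equation}\label{filter}
\eta(k+1)=(I_{m+p}\otimes F)\eta(k)+(I_{m+p}\otimes g)\zeta(k),\qquad \zeta=\col(u,y).
\end{equation}
For $q=n$ this is the driven part of the internal model of \citet{Xie2025}. Coordinates play no role, so we take $FF^\Hh+gg^\Hh=I$. The formula
\begin{equation}\label{rows}
\vartheta(zI-F)^{-1}g=\nu/\Lambda
\end{equation}
is then a bijection between rows $\vartheta$ and polynomials $\nu$ of degree less than $q$, and $\|\nu/\Lambda\|=|\vartheta|$.

A matrix $\Theta$ is an \emph{exact readout} of $Hx$ if $Hx(k)-\Theta\eta(k)\to0$ whenever $e\equiv0$, for all initial states and all inputs. The parameterization matrix $M$ of the works above is an exact readout of $x$. Hence $CM$ is one of $Cx$, and the learned gain $K^*M$ is one of $K^*x$. Exactness for all inputs is the property on which off-policy learning rests.

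Let $\Theta$ be an exact readout of $Cx$. Every free response of $y-\Theta\eta$ decays. Its transfer function from $u$ is zero, since otherwise some sinusoidal input would violate exactness. Thus $y-\Theta\eta$ has a steady-state covariance $S_\Theta$, which is the same under every control policy. The \emph{loss} of the filter on the plant is
\[
\ell(\Lambda,\Sigma)=\inf\{\gamma:\ S_\Theta\le\gamma S\text{ for some exact readout $\Theta$ of $Cx$}\}.
\]

\subsection{Problem Formulation}

\begin{problem}\label{prob}
Given $n$, $m$, $p$ and $q\ge n$, let $W_\F(\Lambda)$ be the supremum of $\ell(\Lambda,\Sigma)$ over all plants \eqref{plant} over $\F$ that satisfy Assumption~\ref{ass}. Determine
\[
\Gamma_\F(n,q)=\inf_\Lambda W_\F(\Lambda)
\]
over the Schur polynomials of degree $q$ over $\F$, and find the minimizers.
\end{problem}

\begin{remark}
The readout may depend on the plant. Lower bounds on $\Gamma_\F$ therefore apply to every learning algorithm that returns an exact readout, however much data it uses. They also cover every stable linear time-invariant filter with at most $q$ states, because its state is a linear function of some $\eta$ as in \eqref{filter}, up to a decaying term. They do not cover gains that are not exact readouts, or schemes that retune $\Lambda$ from data.
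\end{remark}

\section{Main Results}\label{sec-main}

We first reduce Problem~\ref{prob} to a problem about scalar polynomials. We then treat the degree $n$, an arbitrary degree, and long filters for real plants.

\subsection{Reduction to a Polynomial Problem}

For a monic polynomial $\chi$ of degree at most $q$, define
\begin{equation}\label{E}
E_\Lambda(\chi)=\min\{\|\chi\Phi/\Lambda\|^2:\ \Phi\text{ monic of degree }q-\deg\chi\}.
\end{equation}
This is a positive definite least squares problem. Its minimizer is unique, is real when $\chi$ and $\Lambda$ are real, and depends smoothly on the coefficients. Clearly $E_\Lambda(\chi_1)\le E_\Lambda(\chi)$ when $\chi_1$ divides $\chi$.

\begin{lemma}\label{lem-red}
Under Assumption~\ref{ass}, $\ell(\Lambda,\Sigma)\le E_\Lambda(\chi)$. Equality holds if $m=p=1$ and $(A,B)$ is controllable. For all $m$ and $p$, and every Schur $\chi$ of degree $n$, some plant with this $\chi$ attains equality. Consequently $W_\F(\Lambda)$ is the maximum of $E_\Lambda(\chi)$ over the monic $\chi$ of degree $n$ over $\F$ with roots in the closed unit disc.
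\end{lemma}

\pf Every trajectory satisfies $zx=A_ex+[B\ L]\zeta$. Hence $\chi(z)e=\mathcal D(z)\zeta$, where
\[
\mathcal D(z)=\chi(z)[0\ I]-C\operatorname{adj}(zI-A_e)[B\ L].
\]
Let $\Phi$ be the minimizer in \eqref{E}. The matrix $\mathcal N=\Lambda[0\ I]-\Phi\mathcal D$ has degree less than $q$. By \eqref{rows} there is a $\Theta$ with $\Lambda(z)\Theta\eta=\mathcal N(z)\zeta$. Then
\begin{equation}\label{residual}
\Lambda(z)(y-\Theta\eta)=\chi(z)\Phi(z)e
\end{equation}
on every trajectory. So $\Theta$ is exact and $S_\Theta=E_\Lambda(\chi)S$.

Let the plant be scalar and controllable. Its transfer functions from $u$ and $e$ to $y$ are $b/a$ and $\chi/a$, where $a=\det(zI-A)$ is coprime to $b$. Any residual has the form $(\alpha y-\beta u)/\Lambda$ with $\alpha$ monic of degree $q$. Exactness gives $\alpha b=\beta a$, so $\alpha=a\Phi$ for a monic $\Phi$ of degree $q-n$. The transfer function from $e$ to the residual is then $\chi\Phi/\Lambda$, which proves equality.

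For general $m$ and $p$, take a minimal scalar plant with $a=\chi$ and $L=0$. Append inputs that have no effect and outputs that consist of independent noise, with $S=I$. By the same argument, the first component of any exact residual has variance at least $E_\Lambda(\chi)$. The last statement follows by continuity. \eop

Thus the worst case is already approached by stable plants with sensor noise only, and it does not depend on $m$ or $p$.

\subsection{Observer Polynomial of Degree $n$}

Let $q=n$ and $\F=\R$, so that $E_\Lambda(\chi)=\|\chi/\Lambda\|^2$. We allow for prior knowledge. For $-1\le\alpha<\beta\le1$, let $W_{\alpha,\beta}(\Lambda)$ be the worst loss over the real plants whose Kalman poles lie in the closed disc with diameter $[\alpha,\beta]$. In particular $W_{-1,1}=W_\R$. On $\TT$ put
\[
f_t=t|z-\alpha|^{2n}+(1-t)|z-\beta|^{2n},\qquad 0\le t\le1 .
\]

\begin{theorem}\label{thm-butter}
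The function $t\mapsto\int\log f_t$ has a unique maximizer $t_*\in(0,1)$. Write $f_{t_*}=\Gamma|\Lambda_*|^2$ with $\Lambda_*$ a real Schur polynomial of degree $n$. Then $W_{\alpha,\beta}(\Lambda)\ge\Gamma$ for every real Schur $\Lambda$ of degree $n$, with equality if and only if $\Lambda=\Lambda_*$.

In particular, the unique minimizer of $W_\R$ for $q=n$ is the half-band Butterworth polynomial
\begin{equation}\label{butter}
\Lambda_*(z)=\prod_{j=1}^n(z-\ii\tan\phi_j),\qquad \phi_j=\frac{(2j-1-n)\pi}{4n}.
\end{equation}
With $G$ denoting Catalan's constant, the minimax loss is
\begin{equation}\label{buttervalue}
\Gamma_\R(n,n)=2^{2n-1}\prod_{j=1}^n\cos^2\phi_j\ \ge\ \tfrac12e^{4Gn/\pi},
\end{equation}
and the ratio of the two sides tends to one as $n\to\infty$.
\end{theorem}

\pf Put $X=z-\alpha$ and $Y=z-\beta$. A point of the disc is $\mu=s\alpha+(1-s)\beta$ with $\re s\ge|s|^2$, and $z-\mu=sX+(1-s)Y$. For real $\mu$ this is a convex combination. For a conjugate pair,
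\[
(z-\mu)(z-\bar\mu)=|s|^2X^2+2(\re s-|s|^2)XY+|1-s|^2Y^2
\]
is one as well. So every real monic $\chi$ of degree $n$ with roots in the disc is a convex combination of the polynomials $X^kY^{n-k}$. H\"older's inequality gives
\[
\|X^kY^{n-k}/\Lambda\|\le\|X^n/\Lambda\|^{k/n}\,\|Y^n/\Lambda\|^{1-k/n}.
\]
By Lemma~\ref{lem-red} and continuity,
\begin{equation}\label{two}
W_{\alpha,\beta}(\Lambda)=\max\{\|X^n/\Lambda\|^2,\ \|Y^n/\Lambda\|^2\}.
\end{equation}

The function $\int\log f_t$ is continuous and strictly concave on $[0,1]$. It vanishes at both ends by Jensen's formula, so its maximizer $t_*$ is interior. Then $f_{t_*}>0$ on $\TT$, and the Fej\'er--Riesz theorem provides $\Gamma$ and $\Lambda_*$. Stationarity gives $\int|X|^{2n}/f_{t_*}=\int|Y|^{2n}/f_{t_*}$. A convex combination of these two numbers is $\int f_{t_*}/f_{t_*}=1$, so both equal one. By \eqref{two}, $W_{\alpha,\beta}(\Lambda_*)=\Gamma$. For $\Lambda\ne\Lambda_*$, \eqref{two} and \eqref{parseval} give
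\[
W_{\alpha,\beta}(\Lambda)\ge\int f_{t_*}/|\Lambda|^2=\Gamma\|\Lambda_*/\Lambda\|^2>\Gamma .
\]

Now let $\alpha=-1$ and $\beta=1$. Symmetry gives $t_*=1/2$, and
\[
2z^nf_{1/2}=(z+1)^{2n}+(-1)^n(z-1)^{2n}.
\]
The roots in the open unit disc are given by $(z-1)/(z+1)=-e^{-2\ii\phi_j}$, that is, $z=\ii\tan\phi_j$. Evaluating $f_{1/2}=\Gamma|\Lambda_*|^2$ at $z=1$ gives the product in \eqref{buttervalue}. Finally, let $h_+\ge h_-$ be the two numbers $|z\pm1|$. Then
\[
\log(2\Gamma)=2n\int\log h_++\int\log\bigl(1+(h_-/h_+)^{2n}\bigr).
\]
The first mean is $\frac2\pi\int_0^{\pi/2}\log(2\cos\frac\omega2)\,d\omega=2G/\pi$. The last term is positive and tends to zero by dominated convergence. \eop

\begin{remark}
The convex hull step is due to \citet{Fam1978}. That a least favorable spectrum maximizes entropy is the principle of \citet{Hosoya1978}. The constant $e^{2G/\pi}$ also occurs in bounds for factors of a polynomial \citep{Boyd1992}. Butterworth patterns are familiar as high-gain limits of optimal poles for a known plant \citep{Kwakernaak1972}. Here the pattern is exactly optimal for an unknown plant. For comparison, \eqref{two} gives $W_\R(z^n)=\binom{2n}{n}\sim4^n/\sqrt{\pi n}$, while $e^{4G/\pi}=3.2099\ldots$
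\end{remark}

\begin{remark}
The roots in \eqref{butter} are distinct, as \citet[Lemma~1]{Xie2025} require. Their data rank condition also needs distinct pairwise products of the roots, which fails for \eqref{butter} when $n\ge2$. An arbitrarily small perturbation removes this coincidence, and \eqref{two} is continuous in $\Lambda$.
\end{remark}

\subsection{Observer Polynomials of Arbitrary Degree}

By Theorem~\ref{thm-butter}, an exponential loss can be avoided only with $q>n$. The polynomial $\Phi$ in \eqref{E} then adapts to $\chi$ and can cancel filter poles, so the averaging of spectra used above no longer applies. Instead we move a multiple Kalman pole around the unit circle. For $\xi=e^{\ii\theta}$ put
\[
E_j(\theta)=E_\Lambda\bigl((z-\xi)^j\bigr),\qquad 0\le j\le q .
\]
By \eqref{parseval}, $E_0=1$, with minimizer $\Phi=\Lambda$.

\begin{lemma}\label{lem-mean}
Let $\Lambda$ be any Schur polynomial of degree $q$, and let $0\le j<q$. There is a smooth positive $2\pi$-periodic function $s_j$ such that
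\begin{equation}\label{mean}
E_{j+1}=E_j\Bigl(1+\frac1{s_j}\Bigr),\qquad
\frac1{2\pi}\int_0^{2\pi}s_j(\theta)\,d\theta=\frac{q-j}{2j+1}.
\end{equation}
The function $s_0$ is constant only if $\Lambda=z^q$.
\end{lemma}

\pf Put $N=q-j$ and $w=|z-\xi|^{2j}/|\Lambda|^2$. The minimizer $\Phi$ that defines $E_j$ is the monic orthogonal polynomial of degree $N$ for the weight $w$. Let $V(z)=z^N\overline{\Phi(1/\bar z)}$. Then $|V|=|\Phi|$ on $\TT$, and $V$ minimizes $\int|V|^2w$ subject to $V(0)=1$ and $\deg V\le N$. Hence
\begin{equation}\label{orth}
\int V\bar Uw=0\qquad\text{for all }U\in\mathcal Z:=\operatorname{span}\{z,\dots,z^N\}.
\end{equation}

We use two classical facts \citep[Theorems~1.7.1 and~2.2.7]{Simon2005}. First, $V$ has no zero in the closed unit disc. Second, the polynomials of degree less than $N$ have the reproducing kernel
\[
\frac{V(z)\overline{V(\xi)}-\Phi(z)\overline{\Phi(\xi)}}{E_j\,(1-z\bar\xi)}
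\]
in $L^2(w)$. Put $v=V/V(\xi)$, $\varphi=\Phi/\Phi(\xi)$ and $\kappa=|V(\xi)|^2/E_j$. Multiplying the kernel by $z\bar\xi$ shows that evaluation at $\xi$ on $\mathcal Z$ is represented by
\[
\mathsf k(z)=\kappa\,\frac{z\,(v(z)-\varphi(z))}{\xi-z}.
\]
Letting $z\to\xi$ gives
\begin{equation}\label{sj}
0<\int|\mathsf k|^2w=\mathsf k(\xi)=\kappa s_j,\qquad s_j:=N-2\re\frac{\xi V'(\xi)}{V(\xi)}.
\end{equation}
Now $E_{j+1}$ is the minimum of $\int|V+U|^2w$ over the $U\in\mathcal Z$ with $U(\xi)=-V(\xi)$. By \eqref{orth} it equals $E_j+|V(\xi)|^2/\mathsf k(\xi)$. This is the first formula in \eqref{mean}.

For the second, let a dot denote $\partial/\partial\theta$ at fixed $z$. We have $\dot V\in\mathcal Z$ and, on $\TT$,
\[
\dot w=\ii j\,\frac{\xi+z}{\xi-z}\,w=\ii j\Bigl(1+\frac{2z}{\xi-z}\Bigr)w .
\]
Let $j\ge1$, so that $w/|\xi-z|^2$ is bounded. Differentiate \eqref{orth} with $U$ fixed, and then take $U=\mathsf k$. Since $\int v\bar{\mathsf k}w=0$, we obtain
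\[
\frac{\dot V(\xi)}{V(\xi)}=-\int v\,\bar{\mathsf k}\,\dot w
=-2\ii j\kappa\int\frac{v\,\overline{(v-\varphi)}}{|\xi-z|^2}\,w .
\]
On $\TT$ we have $|v|=|\varphi|$, and hence $2\re\bigl(v\,\overline{(v-\varphi)}\bigr)=|v-\varphi|^2$. By \eqref{sj},
\[
\im\frac{\dot V(\xi)}{V(\xi)}=-\frac j\kappa\int|\mathsf k|^2w=-js_j .
\]
This also holds for $j=0$, where $\dot V=0$. Adding the motion of the evaluation point $\xi$ gives
\begin{equation}\label{phase}
\frac{d}{d\theta}\im\log V(\xi)=\re\frac{\xi V'(\xi)}{V(\xi)}-js_j=\frac{N-(2j+1)s_j}{2}.
\end{equation}
Here $\log V$ is the branch on the closed unit disc that vanishes at the origin. With this branch, $\log V(\xi)$ is $2\pi$-periodic in $\theta$. So \eqref{phase} has mean zero, which is the second formula in \eqref{mean}.

If $s_0$ is constant, then $zV'/V$ has constant real part on $\TT$. This function is analytic on the closed disc and vanishes at the origin, so it is zero. Thus $V=1$ and $\Lambda=\Phi=z^q$. \eop

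The matching upper bound concerns only the window. Its order of magnitude follows from the inequalities cited in the introduction, but we need the exact constant. The proof combines a Dirichlet average with subordination. Related uses of subordination for partial sums occur in \citet{Ruscheweyh2000}.

\begin{lemma}\label{lem-window}
If $\chi$ is monic of degree $n\le q$ with roots in the closed unit disc, then $E_{z^q}(\chi)\le E_{z^q}\bigl((z-1)^n\bigr)=\gamma_{n,q}$.
\end{lemma}

\pf For $\Lambda=z^q$ the functions $E_j$ do not depend on $\theta$. Neither do the $s_j$, and \eqref{mean} gives $E_n=\gamma_{n,q}$.

Let $\mu_1,\dots,\mu_n$ be the roots of $\chi$ and $c(d)=\prod_i(1-\mu_id)$. In the variable $d=1/z$, $E_{z^q}(\chi)$ is the minimum of $\|cV\|^2$ subject to $V(0)=1$ and $\deg V\le q-n$. Let $\phi_0=(1-d)^nV_0$ attain this minimum when all $\mu_i=1$.

Let $t$ be uniformly distributed on the simplex $t_i\ge0$, $\sum_it_i=1$. For $|d|<1$ define $b_t(d)$ by
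\[
\frac1{1-b_t(d)}=\sum_{i=1}^n\frac{t_i}{1-\mu_id}.
\]
The right-hand side has real part greater than $1/2$. So $b_t$ is an analytic self-map of the unit disc with $b_t(0)=0$. We use the identity $\mathbb E(\sum_it_ia_i)^{-n}=\prod_ia_i^{-1}$, valid when all $\re a_i>0$ \citep{Carlson1977}. With $a_i=\rho+(1-\rho)/(1-\mu_id)$ and $0\le\rho<1$, it reads
\[
\mathbb E\,\frac{(1-b_t)^n}{(1-\rho b_t)^n}=\frac{c(d)}{c(\rho d)}.
\]
Comparing powers of $\rho$ shows that $\mathbb E[(1-b_t)^nb_t^k]$ is a constant multiple of $d^kc(d)$, and equals $c(d)$ for $k=0$. Hence $\mathbb E[\phi_0\circ b_t]=cV$ with $V(0)=1$ and $\deg V\le q-n$.

By Littlewood's subordination theorem, composition with a self-map of the disc that fixes the origin does not increase the $H^2$ norm \citep[Theorem~1.7]{Duren1970}. By Minkowski's inequality, $\|cV\|\le\|\phi_0\|$. \eop

\begin{theorem}\label{thm-complex}
Let $q\ge n\ge1$. Every complex Schur polynomial $\Lambda$ of degree $q$ satisfies $W_\C(\Lambda)\ge\gamma_{n,q}$, with equality if and only if $\Lambda=z^q$.
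\end{theorem}

\pf The function $\log(1+1/s)$ is strictly convex for $s>0$. Lemma~\ref{lem-mean} and Jensen's inequality give
\begin{equation}\label{jensen}
\frac1{2\pi}\int_0^{2\pi}\log E_n(\theta)\,d\theta\ \ge\ \sum_{j=0}^{n-1}\log\Bigl(1+\frac{2j+1}{q-j}\Bigr)=\log\gamma_{n,q}.
\end{equation}
The inequality is strict unless $s_0$ is constant, and hence unless $\Lambda=z^q$. By Lemma~\ref{lem-red}, $W_\C(\Lambda)\ge\max_\theta E_n(\theta)$. Lemmas~\ref{lem-red} and~\ref{lem-window} give $W_\C(z^q)=\gamma_{n,q}$. \eop

\subsection{Long Filters for Real Plants}

A real plant can place all its Kalman poles near one point of $\TT$ only at $\pm1$. Elsewhere they must be split between two conjugate points. The next lemma shows that the excess losses of separated groups of poles nearly add, uniformly in the filter.

\begin{lemma}\label{lem-split}
For every $n$ and $\delta>0$ there is a constant $c=c(n,\delta)$ with the following property. Let $\Lambda$ be Schur of degree $q\ge n$. Let $\chi_1,\chi_2$ be monic and nonconstant, of total degree at most $n$, with roots that lie in the closed unit disc and are not roots of $\Lambda$. Suppose that $|1-\bar\mu_1\mu_2|\ge\delta$ for all roots $\mu_1$ of $\chi_1$ and $\mu_2$ of $\chi_2$. Put $\epsilon_i=E_\Lambda(\chi_i)-1$ and
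\[
\omega=\epsilon_1+\epsilon_2+\sum_\mu(1-|\mu|^2),
\]
where $\mu$ runs over the roots of $\chi_1\chi_2$ with multiplicity. If $c\omega<1$, then
\[
\frac{\epsilon_1+\epsilon_2}{1+c\omega}\le E_\Lambda(\chi_1\chi_2)-1\le\frac{\epsilon_1+\epsilon_2}{1-c\omega}.
\]
\end{lemma}

\pf We take $c\ge\max\{1,1/\delta\}$. Then $\omega<\min\{1,\delta\}$, so $\chi_1$ and $\chi_2$ are coprime. Choose observable single-output pairs $(T_i,h_i)$ with characteristic polynomials $\chi_i$. The matrices
\[
X_i=\frac1{2\pi\ii}\oint(zI-F)^{-1}gh_i(zI-T_i)^{-1}dz,
\]
with the contour around the spectrum of $T_i$ only, satisfy $X_iT_i=FX_i+gh_i$. In the notation of \eqref{rows}, $\vartheta X_i=h_i\nu(T_i)\Lambda(T_i)^{-1}$. By observability, $X_i$ has full column rank, and $\vartheta X_i=h_i$ holds exactly when $\chi_i$ divides $\Lambda-\nu$.

Change the coordinates of $T_i$ so that $X_i^\Hh X_i=I$, and put $Z=X_1^\Hh X_2$. By \eqref{parseval}, $\epsilon_i$ is the minimum of $|\vartheta|^2$ subject to $\vartheta X_i=h_i$, so $\epsilon_i=|h_i|^2$. Imposing both constraints gives, provided that $\|Z\|<1$,
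\begin{equation}\label{gram}
E_\Lambda(\chi_1\chi_2)-1=[h_1\ h_2]\begin{bmatrix}I&Z\\Z^\Hh&I\end{bmatrix}^{-1}[h_1\ h_2]^\Hh .
\end{equation}
It remains to show that $\|Z\|\le c\omega$.

Complete $[F\ g]$ by one row to a unitary matrix. This matrix maps $\col(X_i,h_i)$ to $\col(X_iT_i,\tilde h_i)$ for some row $\tilde h_i$. Therefore
\[
X_i^\Hh X_j+h_i^\Hh h_j=T_i^\Hh X_i^\Hh X_jT_j+\tilde h_i^\Hh\tilde h_j .
\]
For $i=j$ this gives $\|T_i\|^2\le1+\epsilon_i\le2$. Its trace gives $|\tilde h_i|^2\le\omega$, because $\|T_i\|_F^2$ is at least the sum of the squared moduli of the eigenvalues. For $i=1$ and $j=2$ it gives $\|Z-T_1^\Hh ZT_2\|_F\le2\omega$.

The map $Z\mapsto Z-T_1^\Hh ZT_2$ acts on a space of dimension at most $n^2$. Its norm is at most $3$, and its eigenvalues have modulus at least $\delta$. By Cramer's rule, its inverse is bounded in terms of $n$ and $\delta$. Thus $\|Z\|\le c\omega$ for a suitable $c$, and \eqref{gram} gives the claim. \eop

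\begin{theorem}\label{thm-real}
Let $r=\lfloor n/2\rfloor$. For all $q\ge n\ge1$,
\begin{equation}\label{bracket}
\gamma_{r,q}\le\Gamma_\R(n,q)\le W_\R(z^q)=\gamma_{n,q}.
\end{equation}
For fixed $n$,
\begin{equation}\label{limit}
\lim_{q\to\infty}q\bigl(\Gamma_\R(n,q)-1\bigr)=2r^2,\qquad
\lim_{q\to\infty}q\bigl(W_\R(z^q)-1\bigr)=n^2 .
\end{equation}
\end{theorem}

\pf The polynomial $(z-\xi)^r(z-\bar\xi)^rz^{n-2r}$ is real and divisible by $(z-\xi)^r$. So $W_\R(\Lambda)\ge E_r(\theta)$ for all $\theta$, and \eqref{jensen}, with $r$ in place of $n$, gives the lower bound in \eqref{bracket}. The rest of \eqref{bracket} follows from Lemmas~\ref{lem-red} and~\ref{lem-window}. The second limit follows from \eqref{gammabounds}. We prove the first limit in two steps.

\emph{Lower bound.} We may assume that $r\ge1$ and $W_\R(\Lambda)\le\gamma_{n,q}$. Fix $\delta\in(0,1)$. Let $\mathcal I$ be the set of $\theta\in[0,2\pi]$ with $2|\sin\theta|\ge\delta$, and let $2\pi\sigma$ be its length. Since $s_j>0$, its mean over $\mathcal I$ is at most $q/((2j+1)\sigma)$ by \eqref{mean}. Jensen's inequality on $\mathcal I$ yields a $\theta\in\mathcal I$ with
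\[
E_r(\theta)\ge\prod_{j=0}^{r-1}\Bigl(1+\frac{(2j+1)\sigma}{q}\Bigr)\ge1+\frac{\sigma r^2}{q}.
\]
As $\Lambda$ is real, $E_r(-\theta)=E_r(\theta)$. Apply Lemma~\ref{lem-split} to $(z-\xi)^r$ and $(z-\bar\xi)^r$. Here $\omega\le2(\gamma_{n,q}-1)=O(1/q)$. Thus $q(W_\R(\Lambda)-1)\ge2\sigma r^2-o(1)$, uniformly in $\Lambda$. Finally, $\sigma\to1$ as $\delta\to0$.

\emph{Upper bound.} Fix $\delta>0$ with $3n\sqrt\delta<1$. Put $a=1-\delta$, $N=\lfloor q\sqrt\delta\rfloor$ and $q_0=q-3nN$, and take
\begin{equation}\label{design}
\Lambda(z)=z^{q-2nN}(z^2-a^2)^{nN}.
\end{equation}
This polynomial is the product of the block $z^{q_0}$ and $n$ copies of each of the blocks $z^N$, $(z-a)^N$ and $(z+a)^N$. Let $\chi$ be real and monic of degree $n$, with roots in the closed unit disc. We assign its roots to blocks. For each block we find a strictly proper $\psi$, with that block as denominator, such that the numerator of $1+\psi$ has the assigned roots. Unused blocks get $\psi=0$. The product $\phi$ of all the $1+\psi$ then competes in \eqref{E}, so $E_\Lambda(\chi)-1\le\|\phi-1\|^2$. Below, $q$ is large and all estimates are uniform in $\chi$.

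A root $\mu$ with $|\mu-1|\le\delta$ gets its own block $(z-a)^N$. If $\mu=a$, take $\psi=0$. Otherwise use the orthonormal Laguerre functions
\[
l_i(z)=\frac{\sqrt{1-a^2}}{z-a}\Bigl(\frac{1-az}{z-a}\Bigr)^i,\qquad 0\le i<N .
\]
They satisfy $|l_i(\mu)|^2\ge1/(4\delta)$, and $|l_i|^2\le2/\delta$ on $\TT$. The combination $\psi$ of least norm with $\psi(\mu)=-1$ therefore has
\begin{equation}\label{small}
\|\psi\|^2\le4\delta/N,\qquad\max_{\TT}|\psi|^2\le8 .
\end{equation}
Roots with $|\mu+1|\le\delta$ are treated symmetrically. Any other root with $|\mu|\le1-q^{-1/2}$ gets its own block $z^N$ and $\psi=-(\mu/z)^N$. This also satisfies \eqref{small}, since $|\mu|^N\le e^{-N/\sqrt q}$.

The remaining roots, if any, are not real and go to the block $z^{q_0}$. Those in the upper and lower half-planes form $\chi_1$ and $\chi_2$, each of degree at most $r$. They stay at distance at least $\delta$ from $\pm1$. By compactness, $|1-\bar\mu_1\mu_2|$ has a positive lower bound that depends only on $\delta$. For the filter $z^{q_0}$, Lemma~\ref{lem-window} gives $\epsilon_i\le\gamma_{r,q_0}-1$, so $\omega=O(q^{-1/2})$. Lemma~\ref{lem-split} then provides a function $\psi_0$ for this block with
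\[
\|\psi_0\|^2\le\frac{2r^2+o(1)}{q_0},\qquad\max_{\TT}|\psi_0|\le\sqrt{q_0}\,\|\psi_0\|\le n .
\]
Multiply $1+\psi_0$ by the other factors one at a time. At most $n$ of them are nontrivial, and each is bounded by $4$ on $\TT$. By \eqref{small},
\[
\|\phi-1\|\le\|\psi_0\|+n(n+1)4^n\sqrt{4\delta/N}.
\]
Hence
\[
\limsup_{q\to\infty}\sqrt{q(\Gamma_\R(n,q)-1)}\le\frac{\sqrt2\,r}{\sqrt{1-3n\sqrt\delta}}+2n(n+1)4^n\delta^{1/4},
\]
and we let $\delta\to0$. \eop

\begin{remark}
By \eqref{gammabounds} and \eqref{bracket}, a worst loss of at most $e^\epsilon$ over real plants requires $q\ge\lfloor n/2\rfloor^2/\epsilon-1/2$, wherever the filter poles are placed. It is achieved when $q\ge n^2/\epsilon+n$. Thus $n$ states per channel give an exact parameterization, but a bounded worst loss takes order $n^2$ states per channel.
\end{remark}

\section{Stability and Optimality Analysis}\label{sec-cost}

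We now connect the loss with the closed loop. Its performance is measured by the steady-state cost
\[
J=\lim_{k\to\infty}\mathbb E\bigl[y^\Hh(k)Q_yy(k)+u^\Hh(k)Ru(k)\bigr].
\]

\subsection{Minimum Variance Control}

For the minimum variance problem \citep{Astrom1970}, the loss is exactly a cost ratio.

\begin{proposition}\label{prop-mv}
Let $m=p=1$, $Q_y=1$ and $R=0$. Besides Assumption~\ref{ass}, let $(A,B)$ be controllable, $CB\ne0$, and $A-B(CB)^{-1}CA$ stable. For every exact readout $\Theta$ of $Cx$, the rule $\Theta\eta(k+1)=0$ determines $u(k)$ from $\eta(k)$ and $y(k)$, stabilizes the closed loop, and has cost $S_\Theta$. The least of these costs is $\ell(\Lambda,\Sigma)$ times the optimum over all causal controllers. On this class of plants, Theorems~\ref{thm-butter}--\ref{thm-real} hold with this cost ratio in place of the loss.
\end{proposition}

\pf By exactness, the coefficient of $u(k)$ in $\Theta\eta(k+1)$ is $CB$, so the rule is well defined. Under it, $y=y-\Theta\eta$ for $k\ge1$, and the cost is $S_\Theta$. When $e\equiv0$ we have $y\to0$ and
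\[
x(k+1)=\bigl(A-B(CB)^{-1}CA\bigr)x(k)+B(CB)^{-1}y(k+1).
\]
Hence $x$, $u$ and $\eta$ tend to zero from every initial state. Every causal controller has cost at least $S$, because $e(k)$ is independent of $x(k)$. The rule that sets the Kalman prediction to zero attains $S$. Every Schur $\chi$ occurs in this class, since $L$ is free and $(A,C)$ is observable. The equality case of Lemma~\ref{lem-red} gives the last statement. \eop

\subsection{Positive Definite Weights}

Let $Q_y>0$ and $R>0$. Let $P>0$ be the stabilizing solution of the LQR Riccati equation with state weight $C^\Hh Q_yC$. Put
\[
\Psi=R+B^\Hh PB,\qquad K^*=\Psi^{-1}B^\Hh PA,\qquad A_K=A-BK^* .
\]
For a stabilizing linear controller that uses outputs up to time $k-1$, completion of squares gives
\begin{equation}\label{squares}
J=J^*+\lim_{k\to\infty}\mathbb E\,\bigl|\Psi^{1/2}(u+K^*x)(k)\bigr|^2,\qquad
J^*=\operatorname{tr}\bigl((Q_y+L^\Hh PL)S\bigr).
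\end{equation}
This is the stochastic counterpart of \citet[Proposition~1]{Xie2025}. The Kalman predictor attains $J^*$. The numbers $\varrho_i=\|P^{1/2}A_K^iP^{-1/2}\|$ decay geometrically and do not depend on the noise parameters $L$ and $S$.

\begin{proposition}\label{prop-lq}
Under Assumption~\ref{ass}, let $E=E_\Lambda(\chi)$ and suppose that
\[
\tau=1+\sum_{i\ge0}\varrho_iE^{(i+1)/2}<\infty .
\]
Then there is an exact readout $\mathcal K$ of $K^*x$ such that $u=-\mathcal K\eta$ stabilizes the closed loop and
\[
J\le\bigl(1+\tau^2(E-1)\bigr)J^* .
\]
\end{proposition}

\pf Write the minimizing function in \eqref{E} as $\chi\Phi/\Lambda=1-\vartheta(zI-F)^{-1}g$. Then $|\vartheta|^2=E-1$. The matrix $F_\vartheta=F+g\vartheta=[F\ g]\col(I,\vartheta)$ satisfies $\|F_\vartheta\|^2\le E$. So the functions $\psi_i=\vartheta F_\vartheta^i(zI-F)^{-1}g$ obey
\begin{equation}\label{psii}
\|\psi_i\|^2\le(E-1)E^i,\qquad z\psi_i=\psi_{i+1}+(\vartheta F_\vartheta^ig)(1-\psi_0).
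\end{equation}

Write $a\simeq b$ if $\Lambda(z)(a-b)=0$ for all initial states and all sequences $u$ and $e$. We claim that for every $i$ there is a $\Theta_i$ with
\begin{equation}\label{claim}
\Theta_i\eta\simeq CA_e^ix+\psi_ie .
\end{equation}
For $i=0$ this is \eqref{residual}. Given \eqref{claim}, shift it forward. Substitute \eqref{filter}, \eqref{psii}, $zx=A_ex+[B\ L]\zeta$ and $(1-\psi_0)e\simeq y-\Theta_0\eta$. The result is
\[
\Theta_{i+1}\eta+\Xi\zeta\simeq CA_e^{i+1}x+\psi_{i+1}e
\]
for some matrices $\Theta_{i+1}$ and $\Xi$. Apply $\Lambda(z)$ at time zero. The only term that depends on the freely assignable vector $\zeta(q)$ is $\Xi\zeta(q)$, so $\Xi=0$. This proves the claim.

The Riccati equation reads $P=C^\Hh Q_yC+A_K^\Hh PA=DC+A_K^\Hh PA_e$, where $D=C^\Hh Q_y+A_K^\Hh PL$. Iterating it gives
\[
\Psi K^*=\sum_{i\ge0}N_iCA_e^i,\qquad N_0=B^\Hh PL,\qquad N_{i+1}=B^\Hh(A_K^\Hh)^iD .
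\]
We have $D=[C^\Hh Q_y^{1/2}\ \ A_K^\Hh P^{1/2}]\col(Q_y^{1/2},P^{1/2}L)$ and $C^\Hh Q_yC+A_K^\Hh PA_K\le P$. Hence $\|P^{-1/2}DS^{1/2}\|_F^2\le J^*$. Since $B^\Hh PB\le\Psi$,
\begin{equation}\label{Ni}
\|\Psi^{-1/2}N_0S^{1/2}\|_F\le\sqrt{J^*},\qquad
\|\Psi^{-1/2}N_{i+1}S^{1/2}\|_F\le\varrho_i\sqrt{J^*}.
\end{equation}

Multiply \eqref{claim} by $\Psi^{-1}N_i$ and sum over $i$. The right-hand sides converge because $\tau<\infty$. The expressions $Hx+\psi e$, with $\psi$ strictly proper over $\Lambda$, that are $\simeq$ to a readout form a finite-dimensional linear space. This space is closed, so some $\mathcal K$ satisfies
\[
\mathcal K\eta\simeq K^*x+\Psi^{-1}\sum_{i\ge0}N_i\psi_ie .
\]
Without noise, $\mathcal K\eta-K^*x$ is a combination of the modes of $\Lambda$. So $\mathcal K$ is exact, and it is stabilizing because $A_K$ and $F$ are stable. The cost bound follows from \eqref{squares}, \eqref{psii}, \eqref{Ni} and the triangle inequality. \eop

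\begin{remark}
Since $E\le W_\F(\Lambda)$, the relative excess cost for a fixed LQR problem is $O(W_\F(\Lambda)-1)$ as $W_\F(\Lambda)\to1$, uniformly over all noise models. We do not claim that the polynomials of Section~\ref{sec-main} minimize the worst cost ratio when $R>0$.
\end{remark}

\section{Examples}\label{sec-ex}

We evaluate the formulas on the two designs of \citet{Xie2025}. Their poles were selected to demonstrate noise-free properties, so the numbers below only show how much the choice matters once noise is present.

\subsection{Second-order plants}

For $n=2$, Theorem~\ref{thm-butter} gives $\Lambda_*=z^2+3-2\sqrt2$, with worst loss $3+2\sqrt2\approx5.83$. The deadbeat polynomial has worst loss $6$. For the observer poles $0.6$ and $0.95$, formula \eqref{two} gives
\[
W_\R(\Lambda)=\Bigl\|\frac{(z+1)^2}{(z-0.6)(z-0.95)}\Bigr\|^2\approx926 .
\]

\subsection{The aircraft system}

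The aircraft model has $n=3$, one output and a stable matrix $A$. Its observer poles are $-0.91$, $-0.92$ and $-0.93$. With sensor noise alone, the residual of this observer has the transfer function $f=\det(zI-A)/\Lambda$. The Cauchy--Schwarz inequality gives $\|f\|^2\ge(1-d^2)|f(1/d)|^2$ for real $d$ with $0<|d|<1$. Taking $d=-0.98$ yields
\[
\|f\|^2\ge0.0396\,\Bigl(\frac{4.01}{0.1082\cdot0.0984\cdot0.0886}\Bigr)^2>7\times10^5 .
\]
The minimax polynomial of the same degree is $\Lambda_*=z^3+z/3$. Its loss is at most $18$ for every real third-order plant and noise model satisfying Assumption~\ref{ass}. A longer filter reduces the loss further, since $\gamma_{3,13}<2<\gamma_{3,12}$. Thirteen delays guarantee a loss below two, and over complex plants no filter of degree twelve does.

\section{Conclusion}\label{sec-con}

We have treated the user-defined observer polynomial as the decision variable of a minimax problem for the output prediction error of exact readouts. The unique optimum is the half-band Butterworth polynomial for real plants at degree $n$, and the deadbeat polynomial for complex plants at every degree $q\ge n$. For real plants of fixed order and long filters, we found the sharp first-order constant. The exact real minimizer at intermediate degrees remains open, as does the amount of noisy data needed to learn the best readout.

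\begin{thebibliography}{99}
\small

\bibitem[Anderson and Moore(1979)]{Anderson1979}
Anderson, B. D. O., \& Moore, J. B. (1979). \emph{Optimal Filtering}. Prentice-Hall.

\bibitem[{\AA}str\"om(1970)]{Astrom1970}
{\AA}str\"om, K. J. (1970). \emph{Introduction to Stochastic Control Theory}. Academic Press.

\bibitem[Boyd(1992)]{Boyd1992}
Boyd, D. W. (1992). Two sharp inequalities for the norm of a factor of a polynomial. \emph{Mathematika}, 39, 341--349.

\bibitem[Carlson(1977)]{Carlson1977}
Carlson, B. C. (1977). \emph{Special Functions of Applied Mathematics}. Academic Press.

\bibitem[Chen et~al.(2026)]{Chen2026}
Chen, Q., Liu, M., Wang, L., Lin, Z., \& Fu, M. (2026). Reinforcement learning-based output feedback LQR for continuous-time MIMO systems. arXiv:2608.11750.

\bibitem[Duren(1970)]{Duren1970}
Duren, P. L. (1970). \emph{Theory of $H^p$ Spaces}. Academic Press.

\bibitem[Erd\'elyi(2016)]{Erdelyi2016}
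Erd\'elyi, T. (2016). Inequalities for exponential sums. arXiv:1602.02315.

\bibitem[Fam and Meditch(1978)]{Fam1978}
Fam, A. T., \& Meditch, J. S. (1978). A canonical parameter space for linear systems design. \emph{IEEE Transactions on Automatic Control}, 23, 454--458.

\bibitem[Hosoya(1978)]{Hosoya1978}
Hosoya, Y. (1978). Robust linear extrapolations of second-order stationary processes. \emph{Annals of Probability}, 6, 574--584.

\bibitem[Kreisselmeier(1977)]{Kreisselmeier1977}
Kreisselmeier, G. (1977). Adaptive observers with exponential rate of convergence. \emph{IEEE Transactions on Automatic Control}, 22, 2--8.

\bibitem[Kwakernaak and Sivan(1972)]{Kwakernaak1972}
Kwakernaak, H., \& Sivan, R. (1972). \emph{Linear Optimal Control Systems}. Wiley.

\bibitem[Lewis and Vamvoudakis(2011)]{Lewis2011}
Lewis, F. L., \& Vamvoudakis, K. G. (2011). Reinforcement learning for partially observable dynamic processes: Adaptive dynamic programming using measured output data. \emph{IEEE Transactions on Systems, Man, and Cybernetics, Part B}, 41, 14--25.

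\bibitem[Li et~al.(2026)]{Li2026}
Li, W., Yi, B., Antsaklis, P. J., \& Lin, H. (2026). Data-driven linear quadratic control using output-feedback via non-minimal realization. arXiv:2605.16752.

\bibitem[Lin and Huang(2026)]{Lin2026}
Lin, H., \& Huang, J. (2026). Data-driven output feedback based analysis and control for unknown discrete-time linear system. arXiv:2608.18452.

\bibitem[Ostrovskii(2024)]{Ostrovskii2024}
Ostrovskii, D. M. (2024). Near-optimal and tractable estimation under shift-invariance. arXiv:2411.03383.

\bibitem[Rizvi and Lin(2019)]{Rizvi2019}
Rizvi, S. A. A., \& Lin, Z. (2019). Output feedback Q-learning control for the discrete-time linear quadratic regulator problem. \emph{IEEE Transactions on Neural Networks and Learning Systems}, 30, 1523--1536.

\bibitem[Rizvi and Lin(2023)]{Rizvi2023}
Rizvi, S. A. A., \& Lin, Z. (2023). A note on state parameterizations in output feedback reinforcement learning control of linear systems. \emph{IEEE Transactions on Automatic Control}, 68, 6200--6207.

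\bibitem[Ruscheweyh and Salinas(2000)]{Ruscheweyh2000}
Ruscheweyh, S., \& Salinas, L. (2000). On starlike functions of order $\lambda\in[1/2,1)$. \emph{Annales Universitatis Mariae Curie-Sk{\l}odowska, Sectio A}, 54, 117--123.

\bibitem[Sattar et~al.(2026)]{Sattar2026}
Sattar, Y., Choi, S., Maynard-Zhang, L., Jedra, Y., Fazel, M., \& Dean, S. (2026). Two-layer linear auto-regressive models estimate latent states. arXiv:2606.12691.

\bibitem[Simon(2005)]{Simon2005}
Simon, B. (2005). \emph{Orthogonal Polynomials on the Unit Circle, Part 1}. American Mathematical Society.

\bibitem[Wahlberg and M\"akil\"a(1996)]{Wahlberg1996}
Wahlberg, B., \& M\"akil\"a, P. M. (1996). On approximation of stable linear dynamical systems using Laguerre and Kautz functions. \emph{Automatica}, 32, 693--708.

\bibitem[Xie et~al.(2025)]{Xie2025}
Xie, K., Guay, M., Wang, S., Deng, F., \& Lu, M. (2025). Optimal output feedback learning control for discrete-time linear quadratic regulation. arXiv:2503.06226.

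\end{thebibliography}

\end{document}
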